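\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for Extragradient Sliding under the Minty Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Extragradient Sliding}
\institute{}
\maketitle

\begin{abstract}
Sliding methods solve composite variational inequalities while evaluating the expensive part of the operator only rarely. Emelyanov, Tikhomirov, Beznosikov and Gasnikov studied Extragradient Sliding for the sum of a monotone Lipschitz operator and an arbitrary $L_p$-Lipschitz operator. Under the Minty assumption, they proved that $K$ iterations produce a squared residual of at most $16L_p^2\|x^0-x^*\|^2/K$. We give a self-contained proof of this theorem in a few lines, with the same hypotheses and the same constant. One triangle inequality removes the exact solution of the inner problem from the accuracy condition, and the rest is the classical argument for inexact proximal steps. The proof also shows that the theorem holds under a weaker accuracy condition, which can be tested during the run.

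\keywords{Variational inequality \and Sliding \and Minty assumption \and Relative error}
\end{abstract}

\section{Introduction}\label{sec:intro}

Variational inequalities (VIs) give a common language for minimization, saddle point and equilibrium problems \cite{FP}. The basic method for VIs with a Lipschitz operator is Korpelevich's Extragradient \cite{Kor}. It was designed for monotone operators, but it retains a sublinear rate when monotonicity is relaxed to the Minty assumption \cite{DL}.

If the operator is a sum $R=Q+P$, the two parts can be treated differently. Tseng's splitting \cite{Tseng} takes explicit steps in $P$ and an implicit step in $Q$. The Extragradient Sliding method of Kovalev et al.\ \cite{KBBGS} computes the implicit step approximately, by an inner loop that calls only $Q$. Their results concern monotone and strongly monotone $R$. Emelyanov et al.\ \cite{ETBG} treated the Minty case and showed that
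$$
\mathcal{O}\left(\frac{L_p^2\|x^0-x^*\|^2}{\varepsilon^2}\right)
$$
calls of $P$ suffice to find $u$ with $\|R(u)\|\le\varepsilon$. Here $L_p$ is the Lipschitz constant of $P$ alone, $x^0$ is the initial point and $x^*$ is a Minty solution. Both papers measure the accuracy of the inner loop against the distance to the \emph{exact} solution of the inner problem.

An older line of work measures it against the distance to the \emph{computed} solution. This is the relative error criterion of the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}; see \cite{MS} for its complexity and \cite{AM} for an under-relaxed version. Stopping rules of this kind are also used for inexact splitting \cite{MR} and in distributed optimization \cite{JRS,LRS}.

\paragraph{Our contribution.} We give a simpler proof of the main theorem of \cite{ETBG}. The original proof, the only one we know of, expands an inner product into squared norms, applies Young's inequality twice, and balances the coefficients of four auxiliary squared norms against the accuracy condition. We observe that this condition directly implies a relative error bound (Lemma~\ref{lem:rel}). The exact inner solution then leaves the argument at the start. No Young's inequality is needed, and there are no remainder terms to balance.

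The tools are known, and we claim only this shorter route to the theorem. The lemma starts from the standard error bound for strongly monotone operators, which is used in \cite{ETBG} as well. The passage from a relative error bound to a decrease in distance is due to Solodov and Svaiter \cite{SS}; the closest statement is \cite[Proposition~2.1]{AM}. The solver error and the Lipschitz error are added by the triangle inequality in \cite[Theorem~3.10]{MR}. The criterion \eqref{eq:hpe} below, with half of the tolerance given to the inner solver, appears in \cite{LRS}. These results are stated for monotone problems. We do not invoke any of them: everything we need is proved below.

\paragraph{Notation.} Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm on $\R^d$.

\section{Problem setting}

Given operators $P,Q:\R^d\to\R^d$, the task is to solve
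\begin{equation}\label{eq:problem}
R(x)=0, \qquad\text{where } R:=Q+P.
\end{equation}
The assumptions are those of \cite{ETBG}.

\begin{assumption}\label{asm:R}
There is a point $x^*\in\R^d$, called a Minty solution, such that $\langle R(x),x-x^*\rangle\ge0$ for all $x\in\R^d$.
\end{assumption}

\begin{assumption}\label{asm:Q}
For all $x,y\in\R^d$,
$$
\langle Q(x)-Q(y),x-y\rangle\ge0 \quad\text{and}\quad \|Q(x)-Q(y)\|\le L_q\|x-y\|.
$$
\end{assumption}

\begin{assumption}\label{asm:P}
For all $x,y\in\R^d$, we have $\|P(x)-P(y)\|\le L_p\|x-y\|$, where $L_p>0$.
\end{assumption}

Neither $P$ nor $R$ has to be monotone.

\section{Algorithm}

We analyze the method of \cite{ETBG} without any change, and refer to that paper for numerical experiments.

\begin{algorithm}[H]
\caption{Extragradient Sliding \cite{KBBGS,ETBG}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\R^d$, stepsizes $\theta,\eta>0$, an integer $K\ge1$
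\For{$k=0,\dots,K-1$}
\State Define $B_\theta^k(y):=P(x^k)+Q(y)+\frac1\theta(y-x^k)$
\State Compute an approximation $u^k$ to the zero $\tilde u^k$ of $B_\theta^k$
\State $x^{k+1}=x^k-\eta R(u^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

By Assumption~\ref{asm:Q}, the operator $B_\theta^k$ is Lipschitz and $\frac1\theta$-strongly monotone. Hence $y\mapsto y-\gamma B_\theta^k(y)$ is a contraction for small $\gamma>0$, and $\tilde u^k$ is well defined.

The idea of the analysis is as follows. An exact proximal point $u$ for $R$ would satisfy $\theta R(u)=x^k-u$. The point $u^k$ misses this equation for two reasons: $P$ is frozen at $x^k$, and the inner problem is solved inexactly. Each causes an error of at most $\frac12\|x^k-u^k\|$. A total error of $\|x^k-u^k\|$ is harmless when the outer stepsize is $\theta/2$.

\section{Convergence analysis}

\begin{theorem}[{\cite[Theorem~1]{ETBG}}]\label{th:main}
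Let Assumptions~\ref{asm:R}--\ref{asm:P} hold. Run Algorithm~\ref{alg} with $\theta=\frac1{2L_p}$ and $\eta=\frac\theta2$, and suppose that for every $k$
\begin{equation}\label{eq:acc}
\|B_\theta^k(u^k)\|^2\le\frac{L_p^2}{3}\|x^k-\tilde u^k\|^2.
\end{equation}
Then
$$
\min_{0\le j\le K-1}\|R(u^j)\|^2\le\frac{16L_p^2\|x^0-x^*\|^2}{K}.
$$
\end{theorem}

We begin by removing $\tilde u^k$ from the accuracy condition.

\begin{lemma}\label{lem:rel}
In the setting of Theorem~\ref{th:main}, for every $k$,
\begin{equation}\label{eq:rel}
\|B_\theta^k(u^k)\|\le L_p\|x^k-u^k\|.
\end{equation}
\end{lemma}

In both proofs we write $x,u,\tilde u,B$ for $x^k,u^k,\tilde u^k,B_\theta^k$.

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:rel}.}
Strong monotonicity and $B(\tilde u)=0$ give $\|u-\tilde u\|^2\le\theta\langle B(u),u-\tilde u\rangle$, so $\|u-\tilde u\|\le\theta\|B(u)\|$. By \eqref{eq:acc}, the bound $\sqrt3\,\theta L_p\le1$ and the triangle inequality,
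$$
3\theta\|B(u)\|\le\|x-\tilde u\|\le\|x-u\|+\theta\|B(u)\|.
$$
Thus $2\theta\|B(u)\|\le\|x-u\|$, which is \eqref{eq:rel}. $\square$

\medskip\noindent
{\bf Proof of Theorem~\ref{th:main}.}
By the definition of $B$, inequality \eqref{eq:rel} and Assumption~\ref{asm:P},
\begin{equation}\label{eq:hpe}
\|\theta R(u)-(x-u)\|=\theta\|B(u)+P(u)-P(x)\|\le\|x-u\|,
\end{equation}
since $2\theta L_p=1$. Square, cancel $\|x-u\|^2$ and divide by $2\theta$. Together with Assumption~\ref{asm:R} at the point $u$, this gives
$$
\eta\|R(u)\|^2\le\langle R(u),x-u\rangle\le\langle R(u),x-x^*\rangle.
$$
Therefore
\begin{align*}
\|x^{k+1}-x^*\|^2&=\|x-x^*\|^2-2\eta\langle R(u),x-x^*\rangle+\eta^2\|R(u)\|^2\\
&\le\|x^k-x^*\|^2-\eta^2\|R(u^k)\|^2.
\end{align*}
Summing over $k$ yields $\eta^2\sum_{k=0}^{K-1}\|R(u^k)\|^2\le\|x^0-x^*\|^2$. The theorem follows because $\eta^{-2}=16L_p^2$. $\square$

\medskip
Each iteration evaluates $P$ only at $x^k$ and $u^k$, so we recover the complexity bound of \cite{ETBG}.

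\begin{corollary}
In the setting of Theorem~\ref{th:main}, let $\varepsilon>0$ and
$$
K=\max\left\{1,\left\lceil\frac{16L_p^2\|x^0-x^*\|^2}{\varepsilon^2}\right\rceil\right\}.
$$
Then Algorithm~\ref{alg} finds a point $u^j$ with $\|R(u^j)\|\le\varepsilon$ using at most $2K$ calls of $P$.
\end{corollary}

\begin{remark}
Condition \eqref{eq:acc} enters only through \eqref{eq:rel}, so the theorem holds under \eqref{eq:rel} alone. This weaker condition does not involve the unknown $\tilde u^k$, and the inner solver can test it without further calls of $P$. Also, the lemma needs only $3\theta\|B(u)\|\le\|x-\tilde u\|$, so the factor $1/3$ in \eqref{eq:acc} may be raised to $4/9$.
\end{remark}

\begin{remark}
Under \eqref{eq:rel} alone, the constant $16$ cannot be lowered, already for $K=1$. Take $d=1$, $P(x)=-L_px$ and $Q(x)=(M+L_p)x$ with $M>0$, so that $R(x)=Mx$ and $x^*=0$. Let $x^0=1$ and $u^0=4L_p/(M+4L_p)$. Then
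$$
B_\theta^0(u^0)=Mu^0-3L_p(x^0-u^0)=L_p(x^0-u^0),
$$
so \eqref{eq:rel} holds, while $|R(u^0)|^2\to16L_p^2$ as $M\to\infty$.
\end{remark}

\end{document}
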